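# User-Level Private Exploration in Episodic Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider regret minimization in tabular episodic Markov decision processes (MDPs) when a user may return for up to $m$ episodes, in any order, and differential privacy must cover all of them. Existing guarantees handle this case through group privacy, which multiplies the cost of privacy by $m$. We design two optimistic frameworks, one for Q-learning and one for value iteration, in which a user combines privately released statistics with her own history. Under joint privacy, the cost is an additive term proportional to $\sqrt m/\varepsilon$, and it is compatible with the minimax leading term $\sqrt{SAH^3K}$. Under local privacy, our bound does not depend on $m$. For a fixed horizon and number of actions, matching lower bounds determine the minimax regret up to logarithmic factors under pure joint, approximate joint and local privacy. We also show that an algorithm whose policies are themselves private must pay linearly in $m$.

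## 1 Introduction

Personalized services built on reinforcement learning (RL) meet the same people many times. A patient attends a series of consultations, and a student takes many lessons. What such a person wants protected is her whole history. The theory of private RL, however, identifies a person with a single episode.

For one-episode users, much is known under both *joint* differential privacy (JDP), where the agent is trusted, and *local* differential privacy (LDP), where it is not (Vietri et al., 2020; Garcelon et al., 2021; Qiao and Wang, 2023; Richard, 2026). Chowdhury and Zhou (2021) treat the two models with one idea. An optimistic learner needs only counts that are correct up to an additive error $E$. It enlarges its bonus by about $E/N$ after $N$ visits, and its regret grows by a term proportional to $E$. Any mechanism that supplies such counts, which they call a Privatizer, can be plugged in.

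Their paper assumes distinct users, and a footnote suggests grouping the occurrences of a user who returns. Grouping $m$ episodes multiplies $E$ by $m$. If $n$ users each stay for $m$ episodes, the resulting bound is linear in $m$, so it gives no convergence for a fixed population. In passive estimation, a user's samples concentrate and one can do much better (Levy et al., 2021). In RL, her samples depend on her policy, and her visit counts can change by $m$. Huang et al. (2023) describe this obstacle to optimistic exploration for contextual bandits, and they avoid it by assuming that greedy play explores enough.

This raises two questions. What does user-level privacy cost when the learner must explore an unknown MDP? Can the optimal non-private leading term be retained?

| Algorithm | Regret ($\varepsilon$-JDP) | Regret ($\varepsilon$-LDP) |
|---|---|---|
| Chowdhury and Zhou (2021), run at $\varepsilon/m$ | $\sqrt{SAH^4K}+S^2AH^3m/\varepsilon$ | $S^2AH^3m\sqrt K/\varepsilon$ |
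| Qiao and Wang (2023), run at $\varepsilon/m$ | $\sqrt{SAH^3K}+S^2AH^3m/\varepsilon$ | $S^2AH^3m\sqrt K/\varepsilon$ |
| Richard (2026), stationary MDPs, run at $\varepsilon/m$ | – | $S^2H^2m\sqrt{AK}/\varepsilon$ |
| **User-UCB-Q** | $\sqrt{SAH^7K}+SAH^7\kappa/\varepsilon$ | $SAH^7\sqrt K/\varepsilon$ |
| **User-UCB-VI** | $\sqrt{SAH^3K}+S^3AH^3\kappa/\varepsilon$ | – |
| **Lower bound** (Theorem 5.6) | $SH^2\kappa/\varepsilon$ | $\min\{K,S\sqrt K/\varepsilon\}$ |

*Table 1: Regret under user-level privacy, without logarithmic factors. There are $S$ states, $A$ actions and $K$ episodes of length $H$. Each user has at most $m$ episodes, and $\kappa=\min\{m,\sqrt{SAm}\}$.*

**Contributions.**

- We give a model-free framework, User-UCB-Q, whose Privatizer counts averages over blocks of one user's visits. It accepts any interleaving of users and needs no coverage assumption. Its privacy cost grows as $\sqrt m$ under JDP and is free of $m$ under LDP.
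- We give a model-based framework, User-UCB-VI, which combines the $\sqrt m$ dependence under JDP with the leading term $\sqrt{SAH^3K}$. That term is unimprovable even without privacy (Domingues et al., 2021).
- We prove that User-UCB-Q is optimal in $S$, $K$, $m$ and $\varepsilon$ simultaneously, in all three privacy models (Corollary 5.7). We do not determine the optimal powers of $A$ and $H$ in the privacy terms.

**Related work.** User-level privacy for independent samples is studied by Levy et al. (2021) and Ghazi et al. (2023), and for uncontrolled Markov chains by Gupta et al. (2026). George et al. (2022) continually estimate a mean by withholding a user's samples until they fill blocks of growing length, and our blocks follow that device. The closest interactive result is that of Huang et al. (2023) for linear contextual bandits. Their clients are synchronous and begin by learning alone. Their upper bound needs diversity and margin conditions, and for LDP they prove lower bounds. Riyazat and Ukwatta (2026) clip per-user contributions in contextual bandits. We know of no earlier regret bound for MDPs that improves on group privacy.

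Our analysis borrows the $(1+1/H)$ recursion of optimistic Q-learning (Jin et al., 2018; Zhang et al., 2020) and the Bernstein analysis of value iteration with upper and lower values (Azar et al., 2017; Zanette and Brunskill, 2019). Luu (2026) refutes a lemma behind the JDP lower bound of Vietri et al. (2020), so we derive our lower bounds directly from the definition.

## 2 Problem formulation

### 2.1 Learning model and regret with returning users

Write $x=(h,s,a)$ for a step, state and action, and assume $A\ge2$. A visit to $x$ produces an *outcome* $(R,s')$, drawn independently from a fixed unknown law. The reward $R\in[0,1]$ has mean $r(x)$, and the next state $s'$ has law $P(\cdot\mid x)$. The value functions $V^\pi,Q^\pi,V^*,Q^*$ are defined as usual and vanish at step $H+1$.

Episode $k\in[K]$ belongs to user $u_k$ and starts in state $s_1^k$. Both sequences are arbitrary, fixed in advance and revealed online. The *schedule* $(u_k)$ is public, and no user appears more than $m\le K$ times. The agent knows $K$ and $m$. Its regret is
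$$\mathcal R(K)=\mathbb E\sum_{k=1}^K\Big[V_1^*(s_1^k)-\sum_{h=1}^HR_h^k\Big].$$

We use the abbreviations
$$\rho=1+1/H,\qquad \ell=\lceil\log_2(K+1)\rceil+1,\qquad \iota=C_0\log(2SAHK),\qquad \kappa=\min\{m,\sqrt{SAm}\},$$
where $C_0$ is a large absolute constant. The letters $c$ and $C$ denote absolute constants, and $\widetilde O$ hides powers of $\iota$ and $\log(1/\delta)$. "With high probability" means with probability at least $1-1/(10K)$.

### 2.2 User-level differential privacy in episodic RL

The *record* of a user lists, for each of her episodes, an initial state and an outcome for every $x$. Only the entries on the realized trajectory are observed. Privacy must hold for arbitrary records. Throughout, $\varepsilon\in(0,1]$ and $\delta\in[0,1/2]$.

**Definition 2.1 (User-level JDP).** An agent is $(\varepsilon,\delta)$-JDP if, for every user $u$, all inputs $\mathcal D,\mathcal D'$ that differ only in her record, and every event $\mathcal E$ about the actions in the other users' episodes,
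$$\mathbb P_{\mathcal D}(\mathcal E)\le e^\varepsilon\,\mathbb P_{\mathcal D'}(\mathcal E)+\delta.$$
When $\delta=0$ we write $\varepsilon$-JDP.

In the local model, a user receives a message from the server before each of her episodes. She chooses the actions on her own device and replies afterwards.

**Definition 2.2 (User-level LDP).** A protocol is $\varepsilon$-LDP if, for every user and every behavior of the server, replacing her record changes the probability of any event about her entire sequence of replies by a factor of at most $e^\varepsilon$.

Both definitions allow a user's actions to depend on her own past. Our algorithms rely on this.

## 3 User-Level Private Q-Learning

This section presents User-UCB-Q and bounds its regret for any Privatizer that meets an accuracy condition. Proofs are in the appendix.

**Reports.** In episode $k$, a step $h_k$ is drawn uniformly and independently, and only the visit at that step is *recorded*. A user's recorded visits to $x$ are cut into consecutive blocks. Block $j$ has length $t_j$ and ends at visit $T_j$, where
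$$T_0=0,\qquad t_j=\max\{1,\lfloor T_{j-1}/H\rfloor\},\qquad T_j=T_{j-1}+t_j.$$
Since $t_j\ge T_{j-1}/(2H)$, the number $J$ of indices with $T_j\le m$ is $O(H\iota)$.

When the user completes block $j$ at $x=(h,s,a)$, she averages $R+V_{h+1}(s')$ over the block, using her current value function. She rounds the average up to the grid $\{0,H/K,\dots,H\}$. The result $z$ is her *report* to the *channel* $(x,j)$.

Let $F^k_{x,j}(y)$ count the reports to this channel before episode $k$ whose value is at most $y$. The Privatizer uses only the schedule, the reports and its own coins. It releases a step function $\widetilde F^k_{x,j}$ on the same grid.

**Assumption 1 (Accuracy of private counts).** There is a known $E\ge\sqrt m$ such that, with probability at least $1-1/K$, for all $x,j,k,y$,
$$|\widetilde F^k_{x,j}(y)-F^k_{x,j}(y)|\le\zeta_j:=E/\sqrt{t_j}.$$

Channels with long blocks must therefore be counted more accurately. This is affordable because one user can complete only a few long blocks.

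**Confidence bounds.** Fix a channel, drop the index $j$, and put $\sigma=H\sqrt{\iota/t}$. A user who reports $z$ keeps the *personal bound* $z+\sigma$.

The reports are also divided into groups. Let $w_i=60H\zeta\rho^{i-1}$. Group $i$ closes at the start of the first episode $k_i$ with $\widetilde F^{k_i}(H)\ge w_1+\dots+w_i$. It consists of the reports made since the previous closing. Set $\widetilde G_i=\widetilde F^{k_i}-\widetilde F^{k_{i-1}}$, with $\widetilde F^{k_0}=0$, and
$$\widetilde\Psi_i(q)=\sigma\widetilde G_i(H)-\int_{q-(2H+1)\sigma}^{q+\sigma}\widetilde G_i(y)\,dy,\qquad \tau_i=\sigma\big(\sqrt{2w_i}+10H\zeta\big).$$
The *public bound* of the group is
$$U_i=\max\{q\in[0,H]:\widetilde\Psi_i(q)\ge-\tau_i\},$$
or $H$ if this set is empty. With exact counts, $\widetilde\Psi_i$ would equal
$$\Psi_i(q)=\sum_{z\in\text{group }i}\psi(z-q),\qquad \psi(v)=\min\{\sigma,\max\{v,-(2H+1)\sigma\}\}.\tag{1}$$
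Thus $U_i$ is a clipped location estimate in the style of Huber (1964), with unequal clipping levels.

> **Algorithm 1: User-UCB-Q.** For $k=1,\dots,K$:
> 1. Receive the private counts, and post the public bound of each group that closes.
> 2. For each $x=(h,s,a)$, let $Q^k(x)$ be the minimum of $H-h+1$, all public bounds for $x$, and all personal bounds of $u_k$ for $x$. Set $V_h^k(s)=\max_aQ^k(h,s,a)$ and $V^k_{H+1}=0$.
> 3. Play greedily with respect to $Q^k$, and record the visit at step $h_k$.
> 4. If that visit completes a block, compute its report using $V^k$, store the personal bound, and pass the report to the Privatizer.

Decompose a report as $z=Q^*(x)+\xi+d$, where $\xi$ is the block average of $R+V^*_{h+1}(s')-Q^*(x)$. The remainder $d$ comes from rounding and from overestimation at the next step.

**Lemma 3.1 (Concentration of personal and public bounds).** Under Assumption 1, the following hold with probability at least $1-2/K$.

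1. We have $Q^k\ge Q^*$ for all $k$, and every report has $d\ge0$ and $|\xi|\le\sigma$.
2. A closed group has size $g_i$ with $|g_i-w_i|\le w_i/(20H)$. The upper bound on $g_i$ also holds for the last, open group.
3. If $\bar d_i$ is the average of $d$ over a closed group, then
$$0\le U_i-Q^*(x)\le\rho\,\bar d_i+C\sigma\Big(\frac1{\sqrt{g_i}}+\frac{H\zeta}{g_i}\Big).$$

A group contains $N=g_it$ visits, so the last term is $\widetilde O(H/\sqrt N+H^2E/N)$. This is the form of bonus used by Chowdhury and Zhou (2021). The difference is that $E$ can now be of order $\sqrt m$.

**Theorem 3.2 (Regret of User-UCB-Q).** Under Assumption 1, for every schedule,
$$\mathcal R(K)=\widetilde O\big(\sqrt{SAH^7K}+SAH^6E\big).$$
For a run that stops after a fixed number $n\le K$ of episodes, $n$ replaces $K$ under the square root.

**Remark 3.3 (Cost of privacy).** Ignoring factors of $H$, a channel is useless until about $\zeta$ users have reported to it. Each of these users relies on her personal bound and loses about $\sqrt t$ over a block. Together they lose $\zeta\sqrt t=E$, whatever the block length.

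**Remark 3.4 (Two difficulties caused by transitions).** First, reports in a group use different value functions, so they do not concentrate around one point. A median would multiply $\bar d_i$ by $2$, and this factor would compound to $2^H$. The unequal clipping in (1) reduces it to $\rho$. Second, if all steps were recorded, the outcomes in an open block would affect the user's other data, and hence whether she ever completes the block. Completed blocks could then be biased. Recording one step removes this dependence. Richard (2026) also samples one step, in order to reduce noise.

*Proof sketch.* We charge a user's $n$-th visit to the block containing position $n/\rho$. We bound the error attached to each block by a mixture of its personal bound and the preceding public bound. The mixture shifts from personal to public over the first $H$ groups of the channel. Every recorded outcome then receives total weight at most $\rho^5$, so errors grow by only a constant factor over $H$ steps.

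## 4 User-Level Private Value Iteration

We now recover the optimal leading term. This algorithm uses every step of every episode. It avoids the bias in Remark 3.4 by including unfinished contributions, which a trusted agent can do.

Encode an outcome as $o=(R,\mathbf e_{s'})\in[0,1]^{S+1}$, where $\mathbf e_{s'}$ is a standard basis vector, and let $\mu(x)$ be its mean. For $t\in\{1,2,4,\dots,2^{\lceil\log_2m\rceil}\}$, the *pool* $(x,t)$ holds the outcomes observed so far among each user's first $t$ visits to $x$. Let $n$ be its size and $\widehat\mu$ its mean.

Before each episode, the Privatizer releases an estimate $\widetilde n$ of $n$. Put $N_i=2^i\cdot16E\sqrt t$. For each $i=1,\dots,\ell$, when $\widetilde n$ first reaches $N_i$, it also releases a *snapshot*, which is an estimate of $\widehat\mu$.

**Assumption 2 (Accuracy of private snapshots).** There is a known $E\ge\max\{H,\sqrt{2m}\}$ such that, with probability at least $1-1/K$, we always have $|\widetilde n-n|\le E\sqrt t$, and every snapshot is within $E/n$ of $\widehat\mu$ in each coordinate when it is taken.

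Suppose the current user has visited $x$ exactly $\nu$ times. She consults the pool $(x,t)$ for the smallest power of two $t>\nu$. If this pool has $i$ snapshots, she sets $\widetilde N(x)=N_i$. Her estimate of $\mu(x)$ is the latest snapshot if $i\ge1$. Otherwise it is her own empirical mean, taken to be zero if $\nu=0$. Let $\widetilde r$ be the first coordinate of the estimate, and let $\widetilde P$ be an $\ell_1$ projection of the remaining coordinates onto the simplex.

Below we suppress $x$ and write $Pf=\sum_{s'}P(s'\mid x)f(s')$.

**Lemma 4.1 (Concentration of personalized estimates).** Let $\Gamma=100S\iota E$. Under Assumption 2, with probability at least $1-2/K$, in every episode, for every $x$ and every function $f\ge0$ on the states,
$$|\widetilde r-r|+|(\widetilde P-P)V^*_{h+1}|\le3\sqrt{\frac{\iota(1+\mathrm{Var}_PV^*_{h+1})}{\widetilde N}}+\frac{H\Gamma}{\widetilde N},\tag{2}$$
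$$|(\widetilde P-P)f|\le\frac{Pf}{2H}+\frac{\Gamma\|f\|_\infty}{\widetilde N}.\tag{3}$$
On the same event, the sum of $1/\widetilde N$ over all $KH$ visits is $\widetilde O(SAH)$.

> **Algorithm 2: User-UCB-VI.** In each episode, form the current user's estimates and set $\overline V_{H+1}=\underline V_{H+1}=0$. For $h=H,\dots,1$, with $W=\overline V-\underline V$ and a sufficiently large absolute constant $C_1$, compute
> $$\beta=C_1\Big(\sqrt{\iota(1+\mathrm{Var}_{\widetilde P}\overline V_{h+1})/\widetilde N}+\widetilde PW_{h+1}/H+H\Gamma/\widetilde N\Big),$$
> $$\overline Q=\min\{H-h+1,\ \widetilde r+\widetilde P\,\overline V_{h+1}+\beta\},\qquad \underline Q=\max\{0,\ \widetilde r+\widetilde P\,\underline V_{h+1}-\beta\}.$$
> Let $\pi_h$ be greedy for $\overline Q$, and let $\overline V_h,\underline V_h$ be the values of $\overline Q,\underline Q$ at $\pi_h$. Play $\pi$ and add the outcomes to the pools.

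**Theorem 4.2 (Regret of User-UCB-VI).** Under Assumption 2, for every schedule,
$$\mathcal R(K)=\widetilde O\big(\sqrt{SAH^3K}+S^2AH^2E\big).$$

## 5 Privacy and regret guarantees

We now construct the Privatizers, all of which run in polynomial time, and then state the lower bounds.

### 5.1 Achieving JDP with central Privatizers

For Algorithm 1 we apply the tree mechanism (Chan et al., 2011) to both time and value. For each channel $(x,j)$, dyadic interval $I$ of episodes and dyadic interval $I'$ of grid points, count the reports made during $I$ with value in $I'$. When $I$ ends, release this count plus $Z/\sqrt{t_j}$, with independent noise $Z$. Each $\widetilde F^k_{x,j}(y)$ is a sum of at most $\ell^2$ releases.

**Lemma 5.1 (Central counts).**

1. If $Z$ is Laplace with scale $b=2\ell^2\min\{m,\sqrt{SAHJm}\}/\varepsilon$, then Algorithm 1 is $\varepsilon$-JDP.
2. If $Z$ is Gaussian with standard deviation $b=4\ell\sqrt{m\log(2/\delta)}/\varepsilon$, then it is $(\varepsilon,\delta)$-JDP.

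In both cases Assumption 1 holds with $E=\ell^2\iota b$.

For Algorithm 2, the size of pool $(x,t)$ is released by a tree over episodes, with Laplace noise of scale $b\sqrt t$ at each node. Snapshots use the exponential mechanism (McSherry and Talwar, 2007). Let $n_u$ be the number of outcomes of user $u$ in the pool. For each coordinate $p$, draw $q\in\{0,1/K,\dots,1\}$ with probability proportional to $\exp(-|\Phi(q)|/b)$, where
$$\Phi(q)=\sum_u\operatorname{clip}\Big(\sum_{o\text{ of }u}(o_p-q);\ 2\sqrt{\iota n_u}\Big)$$
and $\operatorname{clip}(\cdot\,;a)$ projects onto $[-a,a]$.

**Lemma 5.2 (Central snapshots).** With $b=18\ell^2\sqrt\iota\,SH\kappa/\varepsilon$, Algorithm 2 is $\varepsilon$-JDP, and Assumption 2 holds with $E=\ell\iota b$.

Substituting these values of $E$ into Theorems 3.2 and 4.2 gives the following.

**Corollary 5.3 (Regret under JDP).** For every schedule,
$$\begin{aligned}
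\text{User-UCB-Q, }\varepsilon\text{-JDP:}\quad&\mathcal R(K)=\widetilde O\big(\sqrt{SAH^7K}+SAH^7\kappa/\varepsilon\big),\\
\text{User-UCB-Q, }(\varepsilon,\delta)\text{-JDP:}\quad&\mathcal R(K)=\widetilde O\big(\sqrt{SAH^7K}+SAH^6\sqrt m/\varepsilon\big),\\
\text{User-UCB-VI, }\varepsilon\text{-JDP:}\quad&\mathcal R(K)=\widetilde O\big(\sqrt{SAH^3K}+S^3AH^3\kappa/\varepsilon\big).
\end{aligned}$$

### 5.2 Achieving LDP with a local Privatizer

Each user numbers her own episodes. After her $i$-th episode, she considers every pair made of a dyadic interval $I$ ending at $i$ and a channel $(x,j)$ with $t_j\le i$. She selects the pair, using a fresh coin, with probability
$$p=\max\{t_j/i,\ 1/(SAH)\}.$$
For a selected pair and each dyadic value interval $I'$, she sends her count for that channel and $(I,I')$, plus Laplace noise of scale $b$.

Call a pair *loaded* if it contains one of her reports. After sending $\Lambda=\lceil3\ell J\iota\rceil$ loaded pairs, she replaces all further counts by zero.

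To compute $\widetilde F^k_{x,j}(y)$, the server splits each user's past episodes, and the grid points up to $y$, into at most $\ell$ dyadic intervals each. It adds the corresponding messages that were sent, each divided by its $p$.

**Lemma 5.4 (Local counts).** With $b=2\ell\Lambda/\varepsilon$, the protocol is $\varepsilon$-LDP, and Assumption 1 holds with $E=\widetilde O(H\sqrt{K+SAHm}/\varepsilon)$.

To remove $m$, let each user take part for her first $\lceil K/(SAH)\rceil$ episodes only, and learn alone afterwards.

**Corollary 5.5 (Regret under LDP).** There is an $\varepsilon$-LDP protocol with $\mathcal R(K)=\widetilde O(SAH^7\sqrt K/\varepsilon)$ for every schedule, however often users return.

### 5.3 Lower bounds

**Theorem 5.6.** In each case below, every agent has at least the stated regret on some MDP, initial states and schedule with at most $m$ episodes per user. In cases 1–3, assume $K\ge mSH/\varepsilon$.

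1. Under $\varepsilon$-JDP, the regret is at least $cSH^2\kappa/\varepsilon$.
2. Under $(\varepsilon,\delta)$-JDP with $\delta\le\varepsilon$, it is at least $cSH\min\{m,\sqrt{Am}\}/\varepsilon$.
3. Suppose the agent plays Markov policies whose whole sequence is $(\varepsilon,\delta)$-differentially private in each record, with $\delta\le\varepsilon\le1/20$. Then the regret is at least $cSHm/\varepsilon$.
4. Under $\varepsilon$-LDP, it is at least $c\min\{K,S\sqrt K/\varepsilon\}$.

Case 3 covers every algorithm that computes its policies from private counts alone. No better Privatizer can give such an algorithm a $\sqrt m$ cost. The rate in case 4 is due to Richard (2026), who also obtains factors in $A$ and $H$. We include a short proof for our definition of LDP.

**Corollary 5.7 (Minimax regret).** Fix $A$ and $H$, and let $K\ge mSH/\varepsilon$. Up to logarithmic factors, the minimax regret over MDPs, initial states and schedules is
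$$\begin{aligned}
&\sqrt{SK}+S\min\{m,\sqrt{Sm}\}/\varepsilon&&\text{under }\varepsilon\text{-JDP},\\
&\sqrt{SK}+S\sqrt m/\varepsilon&&\text{under }(\varepsilon,\delta)\text{-JDP with }0<\delta\le\varepsilon,\\
&\min\{K,\ S\sqrt K/\varepsilon\}&&\text{under }\varepsilon\text{-LDP}.
\end{aligned}$$

**Remark 5.8 (Pure vs. approximate JDP).** The two JDP rates agree at $m=1$. For returning users, their privacy terms differ by a factor of $\sqrt{\min\{m,S\}}$. Under pure JDP, linear growth in $m$ is unavoidable until $m$ reaches $S$.

## 6 Conclusions

Optimism with additively perturbed counts extends to returning users, provided that the counts summarize blocks and each user also learns from her own data. This determines the cost of user-level privacy in tabular RL as a function of $S$, $K$, $m$ and $\varepsilon$.

The optimal powers of $A$ and $H$ remain open, and the dependence on $A$ is already delicate for one-time users (Luu, 2026). It is also open whether one algorithm can combine the leading term of User-UCB-VI with the privacy term of User-UCB-Q. Private schedules and function approximation are further directions.

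# Appendix

## A Proofs for Section 3

**Proof of Lemma 3.1.**

*Independence.* Consider the process formed by the recorded triples, the completed blocks and the Privatizer's outputs. The triple recorded in episode $k$ is determined by $Q^k$, $h_k$, the initial state and fresh outcomes at the steps before $h_k$. Until its block is complete, a recorded outcome affects only the rest of its own episode, which is discarded.

The process therefore has the same law if the outcomes of a block are drawn at the moment of completion, from an i.i.d. supply reserved for its channel. Apply Hoeffding's inequality to these supplies, with a union bound. With high probability, any $g$ consecutive reports in any channel satisfy
$$\Big|\sum\xi\Big|\le\sigma\sqrt g.\tag{4}$$
Assume from now on that (4) and the event of Assumption 1 hold.

*Group sizes.* An episode produces at most one report, and $\zeta\ge1$. When group $i$ closes, the true count minus $w_1+\dots+w_i$ therefore lies in $[-\zeta,2\zeta]$. The upper limit also holds while the group is open. Since $3\zeta\le w_i/(20H)$, claim 2 follows.

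*One group.* Consider a closed group in which every $d$ is nonnegative, and drop its index. The error in $\widetilde G$ is at most $2\zeta$, so
$$|\widetilde\Psi-\Psi|\le2\zeta(2H+3)\sigma\le10H\zeta\sigma.$$
The function $\psi$ is nondecreasing, and $|\xi|\le\sigma$ by (4). Hence
$$\Psi(Q^*(x))\ge\sum\xi\ge-\sigma\sqrt{2w}.$$
This gives $\widetilde\Psi(Q^*(x))\ge-\tau$, and so $D:=U-Q^*(x)\ge0$.

Put $v=z-U=\xi+d-D$, so that $v\ge-D-\sigma$. Bars denote averages over the group. By the definition of $U$,
$$\overline{\psi(v)}\ge-2\tau/g\ge-\sigma.$$
The last step uses $w\ge60H\zeta\ge60$ and $g\ge0.95w$. There are two cases.

If $D\le2H\sigma$, no value is clipped from below. Then $\psi(v)\le v$, and
$$D\le\bar d+\bar\xi+2\tau/g.$$

If $D>2H\sigma$, then for all $v\ge-D-\sigma$,
$$\psi(v)\le\sigma+\frac{(2H+2)\sigma}{D+2\sigma}(v-\sigma).$$
Indeed, the two sides agree at $-D-\sigma$ and at $\sigma$, and $\psi$ is convex between these points and constant beyond $\sigma$. Averaging gives
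$$\bar v\ge\sigma-\frac{D+2\sigma}{H+1}\ge-\frac D{H+1},$$
which rearranges to $D\le\rho(\bar d+\bar\xi)$.

In both cases, (4) yields claim 3 for this group.

*Induction.* Suppose that all reports before episode $k$ have $d\ge0$. Then all personal and public bounds available in episode $k$ are at least $Q^*$. Hence $Q^k\ge Q^*$, and a report made in episode $k$ also has $d\ge0$. This proves claims 1 and 3. ∎

**Proof of Theorem 3.2.** We first work on the event of Lemma 3.1. For a report $\omega$ in group $i$ of a channel at $x$, define
$$X_\omega=\min\{d_\omega+2\sigma,\ U_{i-1}-Q^*(x)\}\ge0,$$
omitting the second entry if $i=1$.

In every later episode $k$ of the same user, $(Q^k-Q^*)(x)\le X_\omega$. If the block has length one, this also holds in the episode that produces $\omega$. In that case $U_{i-1}$ has already been posted, and $Q^k-Q^*\le H\le\sigma$.

*From visits to reports.* Fix a user and a triple $x$. Identify her $n$-th recorded visit with the interval $(n-1,n]$, and block $j$ with $(T_{j-1},T_j]$. Charge each point $y$ of a visit to the block containing $y/\rho$.

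Suppose the visit lies in block $j$. If $t_j\ge2$, then $T_j\le\rho T_{j-1}$, so the charged block was completed earlier. If $t_j=1$, the charged block was completed earlier or is this visit itself. A block of length $t$ receives measure at most $\rho t$. Hence, for each step $h$,
$$\sum_{k:h_k=h}(Q^k-Q^*)(x_h^k)\le\rho\sum_{\omega\text{ at step }h}t_\omega X_\omega,\tag{5}$$
where $x_h^k$ is the triple visited at step $h$ of episode $k$.

*One channel.* Let $\lambda_i=\min\{1,(i-1)/H\}$. Bounding each minimum by a convex combination gives
$$\sum_\omega X_\omega\le\sum_i(1-\lambda_i)g_i(\bar d_i+2\sigma)+\sum_{i\text{ closed}}\lambda_{i+1}g_{i+1}\big(U_i-Q^*(x)\big).$$
Claim 2 of Lemma 3.1 gives $g_{i+1}\le\rho^2g_i$. After substituting claim 3, the coefficient of $g_i\bar d_i$ is at most
$$1-\lambda_i+\rho^3\lambda_{i+1}\le\rho^4.$$

Only the first $H$ groups have $\lambda_i<1$, and their total size is $O(H^2\zeta)$. There are $O(H\iota)$ groups in all. If the channel receives $g$ reports in total, Cauchy–Schwarz gives
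$$\sum_\omega X_\omega\le\rho^4\sum_\omega d_\omega+C\sigma\big(\sqrt{H\iota g}+H^2\iota\zeta\big).$$
After multiplication by $t$, the last term is $\widetilde O(H^{3/2}\sqrt{tg}+H^3E)$.

*One step.* Let $K_h$ count the episodes with $h_k=h$. Step $h$ has $SAJ$ channels, and the sum of $tg$ over them is at most $K_h$.

A user's value function never increases over her episodes and always dominates $V^*$. Each report is rounded by at most $H/K$. Therefore
$$\sum_{\omega\text{ at step }h}t_\omega d_\omega\le\sum_{k:h_k=h}(V^k_{h+1}-V^*_{h+1})(s^k_{h+1})+H.$$
Combining these bounds with (5), and applying Cauchy–Schwarz over channels,
$$\sum_{k:h_k=h}(Q^k-Q^*)(x_h^k)\le\rho^5\sum_{k:h_k=h}(V^k_{h+1}-V^*_{h+1})(s^k_{h+1})+\widetilde O\big(H^2\sqrt{SAK_h}+SAH^4E\big).\tag{6}$$

*Recursion.* Define the unconditional expectations
$$\phi_h=\mathbb E\sum_k(V_h^k-V_h^*)(s_h^k),\qquad \gamma_h=\mathbb E\sum_k\big(V_h^*(s_h^k)-Q^*(x_h^k)\big)\ge0.$$
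Then $\mathcal R(K)=\sum_h\gamma_h$, $\phi_{H+1}=0$ and $\phi_1\ge-2H$.

Take expectations in (6). The failure event adds $O(H)$. The step $h_k$ is independent of $Q^k$ and of trajectory $k$, and $\mathbb E\sqrt{K_h}\le\sqrt{K/H}$. Multiplying by $H$ and using greediness, we obtain
$$\phi_h+\gamma_h\le\rho^5\phi_{h+1}+\widetilde O\big(H^{5/2}\sqrt{SAK}+SAH^5E\big).$$
Multiply by $\rho^{5(h-1)}\in[1,e^5]$ and sum over $h$. The terms $\phi_h$ telescope, which proves the bound. The same argument applies to a shorter run. ∎

## B Proofs for Section 4

**Proof of Lemma 4.1.** Whether a visit joins a pool is decided before its outcome is drawn. The outcomes of a pool, in time order, are therefore an initial segment of an i.i.d. sequence. The same is true of one user's outcomes at $x$.

By the inequalities of Hoeffding and Bernstein, with high probability, the empirical means of all such segments of length $n$ satisfy
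$$\|\widehat\mu-\mu\|_\infty\le\sqrt{\iota/n},\tag{7}$$
$$|(\widehat P-P)V^*_{h+1}|\le\sqrt{\frac{2\iota\mathrm{Var}_PV^*_{h+1}}n}+\frac{H\iota}n,\qquad|\widehat P(s')-P(s')|\le\frac{P(s')}{2H}+\frac{2H\iota}n.\tag{8}$$

If the user relies on snapshot $i$, that snapshot was taken at size $n\ge N_i-E\sqrt t\ge\widetilde N/2$. It lies within $2E/\widetilde N$ of the corresponding empirical mean in each coordinate.

If she relies on her own data, then either $\nu\ge t/2$, or $\nu=0$ and $t=1$. Her estimate is then within $\sqrt{2\iota/t}\le23E\sqrt\iota/\widetilde N$ of $\mu$ in each coordinate.

In both cases, her estimate is within $23E\sqrt\iota/\widetilde N$ per coordinate of a vector that satisfies (7) and (8) with $n=\widetilde N/2$. The next-state part of that vector lies in the simplex, so projection at most doubles the $\ell_1$ distance to it. Since $E\ge H$, inequalities (2) and (3) follow.

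Finally, each visit joins the pool that was consulted for it. If that pool has $i$ snapshots, then $i<\ell$, because $N_\ell>K+E\sqrt t$. Its size after the visit is therefore at most $N_{i+1}+E\sqrt t+1\le3\widetilde N$. Summing harmonic series over the at most $SAH\ell$ pools gives the last claim. ∎

**Proof of Theorem 4.2.** Fix an episode in which (2) and (3) hold. Put $\eta=H\Gamma/\widetilde N$, and note that $H^2\iota/\widetilde N\le\eta$. Functions without a step index refer to step $h+1$. By (3), for $f\ge0$,
$$Pf\le2\widetilde Pf+2\eta\|f\|_\infty/H,\qquad\widetilde Pf\le\rho Pf+\eta\|f\|_\infty/H.\tag{9}$$

*Optimism.* We show by backward induction that $\underline V\le V^\pi\le V^*\le\overline V$. Assume this at step $h+1$. Apply (9) to $(V^*-\widetilde PV^*)^2$, and use $0\le\overline V-V^*\le W\le H$. This gives
$$\mathrm{Var}_PV^*\le4\mathrm{Var}_{\widetilde P}\overline V+4H\widetilde PW+2H\eta.$$
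For every $y\ge0$ we also have
$$\sqrt{\iota Hy/\widetilde N}\le\sqrt{\eta y/H}\le y/H+\eta.\tag{10}$$

Let $f$ be $V^*$ or $V^\pi$. Use (2), and apply (3) to $V^*-f$, which lies between $0$ and $W$. Together with (9), (10) and the variance bound, this yields
$$|\widetilde r+\widetilde Pf-r-Pf|\le\beta$$
when $C_1$ is large enough. Because $\widetilde P$ is a probability vector, it follows that $\overline Q\ge Q^*$ and $\underline Q\le Q^\pi$. The induction is complete.

*Width.* In the same way, the second inequality in (9) gives
$$\mathrm{Var}_{\widetilde P}\overline V\le4\mathrm{Var}_PV^\pi+4HPW+H\eta.$$
At the action chosen by $\pi$, inequalities (9) and (10) then give
$$W_h(s)\le\widetilde PW+2\beta\le\Big(1+\frac CH\Big)PW+C\sqrt{\frac{\iota(1+\mathrm{Var}_PV^\pi)}{\widetilde N}}+C\eta.$$
The regret of the episode is at most $W_1(s_1)$. Unroll the recursion along $\pi$, sum over episodes and account for the failure event:
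$$\mathcal R(K)\le C\,\mathbb E\sum_{k,h}\bigg[\sqrt{\frac{\iota(1+\mathrm{Var}_PV^{\pi^k}_{h+1})}{\widetilde N}}+\frac{H\Gamma}{\widetilde N}\bigg]+2H.$$
Here each term is evaluated at $x_h^k$.

Within an episode, the martingale differences $V^\pi_{h+1}(s_{h+1})-PV^\pi_{h+1}$ add up to $\sum_hr(x_h)-V_1^\pi(s_1)\in[-H,H]$. Their conditional variances therefore have expected sum at most $H^2$. Moreover, $\mathbb E\sum_{k,h}1/\widetilde N=\widetilde O(SAH)$, by Lemma 4.1 and $\widetilde N\ge1$. Cauchy–Schwarz now gives
$$\mathcal R(K)=\widetilde O\big(\sqrt{SAH^3K}+SAH^2\Gamma\big),$$
which is the stated bound. ∎

## C Proofs for Section 5

Given the central releases and the draws $h_k$, a user's actions and contributions depend only on her own record. For JDP it thus suffices to show that the releases are differentially private for each fixed value of these draws. This is the billboard argument of Hsu et al. (2016).

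To compare two inputs that differ in the record of $u$, we evaluate both densities at the same sequence of releases. All other users then make the same contributions under the two inputs.

**Proof of Lemma 5.1.** For any record and any sequence of releases, $u$ makes at most one report to each of the $SAHJ$ channels, and $\sum_\omega t_\omega\le m$. Hence
$$\sum_\omega\sqrt{t_\omega}\le\min\{m,\sqrt{SAHJm}\}.$$
Each report enters at most $\ell^2$ counts. With Laplace noise, summing over her reports under both inputs bounds the log density ratio by $\varepsilon$.

With Gaussian noise, let $\alpha_i$ be the shift in the $i$-th release, measured in standard deviations. It is a function of the earlier releases. Each count changes by at most one, so
$$\sum_i\alpha_i^2\le v:=2\ell^2m/b^2.$$
The privacy loss is $\sum_i(\alpha_iZ_i+\alpha_i^2/2)$, with independent standard normal $Z_i$. For every $\lambda$, the partial products of $\exp(\lambda\alpha_iZ_i-\lambda^2\alpha_i^2/2)$ form a martingale. With probability at least $1-\delta$, the loss is therefore at most $v/2+\sqrt{2v\log(1/\delta)}\le\varepsilon$.

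In both cases, with high probability every noise variable satisfies $|Z|\le b\iota$. This gives Assumption 1. ∎

**Proof of Lemma 5.2.**

*Privacy.* Compare each of the two densities with the density obtained by deleting the contributions of $u$. Let $\nu(x)$ be her total number of visits to $x$. For every sequence of releases, $\sum_x\sqrt{\nu(x)}\le H\kappa$.

In pool $(x,t)$ we have $n_u\le\min\{t,\nu(x)\}$. The counter of this pool contributes at most $\ell n_u/(b\sqrt t)\le\ell\sqrt{\nu(x)}/b$ to the absolute log ratio. Each of its at most $\ell(S+1)$ exponential draws contributes at most $4\sqrt{\iota\nu(x)}/b$. There are at most $\ell$ pools for each $x$, so the total is at most
$$9\ell^2\sqrt\iota\,SH\kappa/b=\varepsilon/2.$$
The two comparisons together give $\varepsilon$.

*Accuracy.* With high probability, all counters have error at most $\ell\iota b\sqrt t=E\sqrt t$, and (7) holds. At a snapshot we then have $n\ge16E\sqrt t\ge16t$.

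Fix a coordinate and put $\alpha=\sqrt{\iota/t}$. By (7), $|\widehat\mu-\mu|\le\alpha/4$. Also by (7), no user's term is clipped when $|q-\mu|\le\alpha$. On that window,
$$\Phi(q)=n(\widehat\mu-q).$$
Since $\Phi$ is nonincreasing on the real line, $|\Phi|\ge n\alpha/2>E$ outside the window.

The grid point nearest to $\widehat\mu$ lies in the window and has $|\Phi|\le1$. Except with probability $(K+1)e^{-\iota}$, the sampled point thus satisfies $|\Phi(q)|\le1+b\iota\le E$. It then lies in the window, and $|q-\widehat\mu|\le E/n$. A union bound finishes the proof. ∎

**Proof of Lemma 5.4.**

*Privacy.* Condition on the user's selection coins and recorded steps, which are independent of her record. This fixes which messages are sent. For any record and any transcript, their noiseless parts have total $\ell_1$ norm at most $\ell\Lambda$. The log density ratio is therefore at most $2\ell\Lambda/b=\varepsilon$.

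*The cap.* We analyze the variant that has no cap and clips each Laplace variable to $[-b\iota,b\iota]$. A user makes at most $SAH$ reports with a given block index $j$. The $n$-th of them comes no earlier than her episode $nt_j$. Each of the at most $\ell$ pairs containing it therefore has $p\le1/n$. Over her loaded pairs,
$$\sum p\le\ell J(1+\log(SAH))\le\ell J\iota.$$

Whether a pair is loaded is determined before its selection coin $B\in\{0,1\}$ is tossed. Thus $\exp(\sum B-2\sum p)$, with sums over loaded pairs, is a supermartingale. She reaches $\Lambda$ with probability at most $e^{-\iota}$. With high probability no user reaches the cap and no noise is clipped, so the variant coincides with the true run.

*Accuracy.* Fix $x,j,k,y$. The error in $\widetilde F^k_{x,j}(y)$ is a sum over a set of pairs determined by the schedule. Intervals ending before a user's $t_j$-th episode contain no reports and contribute nothing. Every other term has the form
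$$B(a+Z)/p-a,$$
where $a\in\{0,1\}$ is already determined and $Z$ is fresh symmetric noise with $|Z|\le\ell b\iota$.

Put $L=2\ell b\iota=\widetilde O(H/\varepsilon)$. The terms are martingale differences bounded by $L/p$, with conditional variance at most $L^2/p$. Moreover,
$$\sum\frac1p\le\frac{\ell K}{t_j},\qquad\frac1p\le\min\Big\{\frac m{t_j},SAH\Big\}\le\sqrt{\frac{SAHm}{t_j}}.$$
Freedman's inequality and a union bound show that, with high probability, all errors are at most $CL\iota(\sqrt{\ell K}+\sqrt{SAHm})/\sqrt{t_j}$. ∎

**Proof of Corollary 5.5.** If $K<S^2A^2H$, the trivial bound $HK$ suffices. Otherwise put $m_0=\lceil K/(SAH)\rceil$, so that $SAHm_0\le2K$. By Theorem 3.2 and Lemma 5.4, the first $m_0$ episodes of all users cost $\widetilde O(SAH^7\sqrt K/\varepsilon)$.

At most $SAH$ users have further episodes. Each of them sends nothing more and runs a fresh copy of Algorithm 1 on her own device. This copy treats her episodes as distinct users and uses exact counts, so $m=E=1$. By Theorem 3.2 and Cauchy–Schwarz, these copies cost $\widetilde O(SAH^4\sqrt K+S^2A^2H^7)$ in total. Since $SA\le\sqrt K$, this is within the claimed bound. ∎

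### Lower bounds

A *hard bandit* has a uniformly random good arm with Bernoulli$(1/2+\Delta)$ rewards, and $A-1$ other arms with Bernoulli$(1/2)$ rewards. Auer et al. (2002, Lemma A.1 and the proof of Theorem A.2) show that, over $t$ pulls, any learner's expected fraction of good pulls is at most
$$\frac1A+\frac12\sqrt{-\frac tA\log(1-4\Delta^2)}.$$
Take $\Delta=\frac18\min\{1,\sqrt{A/t}\}$. The expected fraction of bad pulls is then at least $1/4$.

We need an exponential version for several bandits. The argument follows the product theorem for decision trees of Nisan et al. (1994).

**Lemma C.1.** Suppose a learner pulls each of $d$ independent hard bandits $t$ times, in a fixed order. Let $Y$ be the sum of the $d$ fractions of bad pulls. Then $\mathbb Ee^{-Y}\le e^{-d/7}$.

*Proof.* For $d=1$, convexity gives $\mathbb Ee^{-Y}\le1-(1-e^{-1})/4\le e^{-1/7}$.

For a history of one bandit, let $v$ be the largest posterior expectation of $e^{-\text{(final bad fraction)}}$ over all ways of continuing. Initially $v\le e^{-1/7}$. Whichever arm is pulled next, $v$ does not increase in expectation.

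Given the joint history, the good arms are independent, and each posterior depends only on its own bandit's history. The product of the $d$ values $v$ is therefore a supermartingale. Its final value is the posterior expectation of $e^{-Y}$. ∎

**Proof of Theorem 5.6.** In cases 1–3, the state never changes within an episode, and each pair $(h,s)$ is an independent hard bandit. The regret is $\Delta$ times the expected number of bad pulls. The users described below come first and occupy at most $mSH/\varepsilon$ episodes. Any remaining episodes go to new users. A bound on the average regret gives a fixed instance with the same bound.

*Case 1.* Let $S'=\min\{S,m\}$ and $t=\lfloor m/S'\rfloor$. Form $\lfloor S/S'\rfloor$ disjoint sets of $S'$ states. Assign $n=\lceil S'H/(14\varepsilon)\rceil$ users to each set. Each user starts $t$ episodes in every state of her set.

Fix a user, and let $Y$ be the sum of her $S'H$ bad fractions. Replace the records of the other $n-1$ users of her set, one at a time, by fixed records. Her actions belong to the protected output at each replacement. Apply JDP with the good arms and all records fixed, and then average:
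$$\mathbb Ee^{-Y}\le e^{(n-1)\varepsilon}\,\mathbb E'e^{-Y},$$
where $\mathbb E'$ refers to the modified input.

Under that input, until her last episode, only her own observations depend on the good arms of her set. Everything else can be regarded as the learner's internal randomness. Lemma C.1 gives $\mathbb E'e^{-Y}\le e^{-S'H/7}$, and Jensen's inequality gives $\mathbb EY\ge S'H/14$.

Her regret is thus at least $\Delta tS'H/14\ge cH\kappa$. There are at least $SH/(28\varepsilon)$ such users.

*Case 2.* Assign $n=\lceil1/(20\varepsilon)\rceil$ users to each state. Each starts all of her $t=m$ episodes there. Replacing another user's record moves the law of her actions by at most $e^\varepsilon-1+\delta\le3\varepsilon$ in total variation.

After $n-1$ replacements she learns alone, and her expected bad fraction is at least $1/4$. Under the true input it is at least $1/4-3/20=1/10$. The total regret is at least $SnHm\Delta/10$, as claimed.

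*Case 3.* Use the schedule of case 2 with $\Delta=1/2$. Replacing all $n$ records of one state moves the law of the policies by at most $3n\varepsilon\le3/10$ in total variation. Afterwards, the policies are independent of that state's good arms, so they choose a bad action with probability at least $1/2$. Under the true input this probability is at least $1/5$. The regret is at least $SnHm/10$.

*Case 4.* Use $K$ distinct users with independent uniform initial states, and draw $\theta\in\{-1,1\}^S$ uniformly. At the first step in state $s$, action 1 pays Bernoulli$(1/2+\theta_s\Delta)$ and the other actions pay $1/2$. Later rewards are zero. Take $\Delta=\min\{1/4,\ S/(16\varepsilon\sqrt K)\}$.

Flipping $\theta_s$ changes the law of the reachable part of a record by $2\Delta/S$ in total variation. By Duchi et al. (2013, Theorem 1), an $\varepsilon$-LDP channel maps two laws at total variation distance $\tau$ to laws at KL divergence at most $4(e^\varepsilon-1)^2\tau^2$. By the chain rule, the two laws of the server's transcript have divergence at most $64K\varepsilon^2\Delta^2/S^2\le1/4$.

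A user's first action depends only on the preceding transcript, her initial state and her coins. By Pinsker's inequality, it is suboptimal with probability at least $1/4$. The regret is therefore at least $K\Delta/4$. ∎

**Proof of Corollary 5.7.** The upper bounds follow from Corollaries 5.3 and 5.5 and the trivial bound $HK$. Theorem 5.6 supplies the privacy terms of the lower bounds. For the term $\sqrt{SK}$, start $t=\lfloor K/S\rfloor$ episodes in each state of the hard MDP above. Even without privacy, each bandit has expected bad fraction at least $1/4$, so the regret is at least $S\Delta t/4\ge c\sqrt{SK}$. ∎
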